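# The Complexity of Generating Basis Functions from Residuals of Projected Equations

Claude

*Autonomous unpublished manuscript*

A common way to choose the subspace of a projected fixed point equation is to solve the equation, fit a new basis function to its residual, and repeat. We determine the worst-case convergence rate of this scheme when the mapping is a contraction of modulus $\alpha\in[1/2,1)$ in the projection norm, the projected equations are solved exactly, and each basis function is within an angle $\beta\in(0,\pi/2)$ of the residual. After $k$ steps, the worst-case ratio of the error to the initial error lies between $e^{-9k/N}$ and $5H^2e^{-k/(62N)}$, where
$$H=\frac1{1-\alpha},\qquad \theta=\arccos\alpha,\qquad N=\frac1{\theta(\theta+\beta)}\left(\frac{1+\sin\beta}{\cos\beta}\right)^{\pi/\theta}.$$
The upper bound holds for nonlinear contractions. The lower bound holds for on-policy evaluation of sufficiently large finite Markov chains. Thus, for every fixed $\beta$, however small, halving the error takes $\exp(\Theta(\sqrt H))$ steps in the worst case. The number is polynomial in the horizon $H$ if and only if $\beta=O(\ln H/\sqrt H)$. We also bound the residual for linear noncontraction mappings, and show that fitting accumulated residuals removes the exponential cost.

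*Key words:* projected equations; basis function generation; Bellman error; temporal difference methods; adaptive Galerkin methods

## 1. Introduction

Let $F:\Re^n\to\Re^n$, and let $\Pi$ be the orthogonal projection on a subspace $S$ with respect to a weighted Euclidean norm $\|\cdot\|=\|\cdot\|_\xi$. When $n$ is large, the solution $x^*$ of the first of the equations
$$x=F(x),\qquad x=\Pi F(x) \tag{1}$$
is often replaced by the solution $\bar x$ of the second. If $F$ is a contraction of modulus $\alpha$ in this norm, both solutions exist, are unique, and satisfy
$$\|x^*-\bar x\|\le\frac{1}{\sqrt{1-\alpha^2}}\,\|x^*-\Pi x^*\|; \tag{2}$$
see Tsitsiklis and Van Roy [19]. The main example is policy evaluation by temporal differences (TD). There $F(x)=g+\alpha Px$, the matrix $P$ is stochastic, and $\xi$ is its invariant distribution. We call $H=1/(1-\alpha)$ the horizon.

The first factor in (2) is well understood. For linear equations, Yu and Bertsekas [20] replaced it by a tight, data-dependent constant that needs no contraction assumption. Mou et al. [14] proved statistical lower bounds for such factors. Yu and Bertsekas end by raising the problem of changing the subspace, which affects the baseline error $\|x^*-\Pi x^*\|$ as well.

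The usual guide for changing the subspace is the residual, or Bellman error (Bertsekas and Castañon [1], Keller et al. [11], Parr et al. [17], Painter-Wakefield and Parr [16]). Consider subspaces $S_0\subset S_1\subset\cdots$, with projections $\Pi_j$, projected solutions $\bar x_j$, and residuals
$$r_j=F(\bar x_j)-\bar x_j\in S_j^\perp .$$
A regression method, which we call the *learner*, is given the target $r_j$ and returns a basis function $\varphi_{j+1}$. This is added to $S_j$. If the line through $\varphi_{j+1}$ makes an angle of at most $\beta$ with $r_j$, then
$$\|\Pi_{j+1}r_j\|\ge\cos\beta\,\|r_j\|. \tag{3}$$
Condition (3) also allows several functions to be added at once. In that form it is the bulk criterion of adaptive Galerkin methods (Dörfler [3], Cohen et al. [2]). We ask how many steps satisfying (3) are needed to reduce the error.

Three kinds of answers are known.

- If $F(x)=Ax+b$ with $A$ self-adjoint, the squared energy error decreases at each step by a fraction of order at least $\cos^2\beta/H$; see [2].
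- For general policy evaluation, Parr et al. [17] prove a one-step improvement when $\beta<\arccos\alpha$, and Geramifard et al. [7] quantify it. This requires an angle of order $1/\sqrt H$.
- The relaxed quasi-orthogonality theorem of Feischl [4] yields geometric convergence for linear problems and every $\beta<\pi/2$. Gantumur [6] gives a quantitative form of that theorem, and Feischl and Niederkofler [5] extend quasi-orthogonality to nonlinear monotone equations.

To our knowledge, these results leave open whether a learner of high but fixed accuracy, say correlation $0.99$, gives a number of steps that is polynomial in $H$.

We show that it does not, and we determine the worst-case rate jointly in $\alpha$ and $\beta$. The governing quantity is
$$N=N(\alpha,\beta)=\frac1{\theta(\theta+\beta)}\left(\frac{1+\sin\beta}{\cos\beta}\right)^{\pi/\theta},\qquad\theta=\arccos\alpha. \tag{4}$$
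For $\alpha\ge1/2$ and $0<\beta<\pi/2$, the worst-case geometric rate lies between $e^{-9/N}$ and $e^{-1/(62N)}$. For example, let $\alpha=0.9999$ and $\cos\beta=0.99$. There is a Markov chain for which $10^{15}$ steps do not halve the error. A modified scheme, with a learner of the same accuracy, always halves it within $10^6$ steps.

Throughout, the projected equations are solved exactly, and the worst case is taken over all dimensions $n$. We do not study simulation error.

Section 2 contains the main theorems. In §3 we treat noncontraction mappings, using the constant of Yu and Bertsekas, and we analyze the modified scheme. In §4 we apply the results to TD($\lambda$) and optimal stopping.

## 2. Main results

We state the two theorems and describe the ideas behind them. The proofs are in §2.1, and the consequences for long horizons are in §2.2.

**Theorem 2.1.** *Let $\alpha\in(0,1)$ and $\beta\in[0,\pi/2)$. Let $F$ be a possibly nonlinear mapping with $\|F(x)-F(y)\|\le\alpha\|x-y\|$ for all $x,y$. If $S_0\subset\cdots\subset S_k$ satisfy (3) for $0\le j<k$, then*
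$$\|r_k\|\le\frac5{1-\alpha^2}\,e^{-k/(62N)}\|r_0\|, \tag{5}$$
$$\|x^*-\bar x_k\|\le5H^2e^{-k/(62N)}\|x^*-\bar x_0\|. \tag{6}$$

The error need not decrease at each step, so the proof treats the whole sequence at once. We take the Fourier transform of the exponentially weighted residuals. Contraction and orthogonality then give an inequality for suitable analytic test functions. A conformal map onto a region bounded by a hyperbola supplies a test function that yields (4).

**Theorem 2.2.** *Let $\alpha\in[1/2,1)$, $\beta\in(0,\pi/2)$, and $k\ge1$. There exist a stochastic matrix $P$ with positive entries and invariant distribution $\xi$, a cost vector $g$, and $\xi$-orthonormal vectors $\varphi_1,\dots,\varphi_k$ with the following property. For $F(x)=g+\alpha Px$, $S_0=\{0\}$, and $S_j=\operatorname{span}\{\varphi_1,\dots,\varphi_j\}$,*
$$|\langle\varphi_{j+1},r_j\rangle|>\cos\beta\,\|r_j\|,\qquad 0\le j<k, \tag{7}$$
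*while*
$$\|x^*-\bar x_j\|\ge\|x^*-\Pi_jx^*\|>e^{-9j/N}\|x^*\|,\qquad 1\le j\le k. \tag{8}$$

The bound (8) applies to the baseline error. Hence no other way of computing an approximation in the generated subspace can avoid it. The proof reverses the Fourier argument: we construct a weight on the unit circle, and an equation whose residuals are monomials in the weighted $L^2$ space.

Several of the tools are classical. The use of weights on the circle to study the angle between past and future goes back to Helson and Szegő [8]; see Nikolski [15] for their use in constructing ill-conditioned bases. Lemma 2.3 is a multiplier inequality of the type of Zames and Falb [21], with exponential weights as in Lessard et al. [12]. The conformal map appears, for example, in Kanas and Wiśniowska [10].

### 2.1. Proofs of theorems

An integral without limits or differential denotes the average over the circle $|z|=1$. Inner products are extended to complex vectors and are linear in the first argument. We repeatedly use the identity
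$$\|(1-\alpha^2)e-r\|^2-\alpha^2\|r\|^2=(1-\alpha^2)\big(\|e-r\|^2-\alpha^2\|e\|^2\big). \tag{9}$$

Put
$$\delta=\frac{2\theta}\pi\in(0,1),\qquad \zeta=\theta(\theta+\beta)<5,\qquad K=\left(\frac{1+\sin\beta}{\cos\beta}\right)^{\pi/\theta},$$
so that $N=K/\zeta$. Define $\ell\ge0$ by
$$\frac{\cosh\ell+\alpha}{1+\alpha}=\frac1{\cos^2\beta}. \tag{10}$$

**Lemma 2.1.** *We have $K/2\le e^{\ell/\delta}\le K$ and $\beta/3\le\tanh(\ell/2)\le\beta$.*

*Proof.* Let $c=\cos(\theta/2)\ge1/\sqrt2$. Equation (10) says that $\sinh(\ell/2)=c\tan\beta$. Hence
$$c(\tan\beta+\sec\beta)\le e^{\ell/2}\le\tan\beta+\sec\beta,\qquad c\sin\beta\le\tanh(\ell/2)\le\sin\beta .$$
The second claim follows. For the first, raise the left-hand inequalities to the power $\pi/\theta$. The function $\ln\cos(\theta/2)$ is concave and vanishes at $0$, so $c^{\pi/\theta}$ is at least its value $1/2$ at $\theta=\pi/2$. □

Define $\chi$ by $\chi(\cosh L)=\cosh(\delta L)$ for $|\operatorname{Im}L|<\pi$. Both sides are even in $L$, so $\chi$ is analytic on $\mathbb C\setminus(-\infty,-1]$. We have $\chi(0)=\alpha$, $\chi(1)=1$, and $\chi'(1)=\delta^2$. The next lemma constructs the test function.

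**Lemma 2.2.** *Let $1<M<U$, and put*
$$\rho=\frac{U-1}{U+1},\qquad \nu_0=\frac{U-M}{U+M},\qquad a(z)=\frac{1+U}{M+U}\cdot\frac{1-\rho z}{1-\nu_0z},\qquad \Gamma=\frac{\chi(M)+\alpha}{1+\alpha}.$$
*There is a function $G$ with real Taylor coefficients, analytic near the closed unit disk, whose only zero in that disk is a simple zero at $\rho$. On the unit circle it has the following properties.*

*(a) $1+\operatorname{Re}G-\alpha|G|\ge\Gamma|a|^2$.*

*(b) $|G|$ is an integral, with nonnegative weights, of the functions $m_\nu(z)=|1-\rho z|^2/|1-\nu z|^2$, $0<\nu<\rho$.*

*Proof.* Let
$$u=U\frac{1-z}{1+z},\qquad w=\frac{1+Mu}{M+u},\qquad G(z)=\frac{\chi(w)-1}{1-\alpha^2}.$$
Then $a=(1+u)/(M+u)$. The Möbius map $z\mapsto w$ takes the closed unit disk onto the closed disk with diameter $[1/M,M]$, and takes $\rho$ to $1$. In the right half-plane, $\chi-1$ has only the simple zero at $1$. This gives the assertions about analyticity and zeros.

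Let $|z|=1$, and write $w=\cosh(s+iv)$ with $s,v$ real and $|v|<\pi/2$. We have $|w\pm1|=\cosh s\pm\cos v$. Since $u$ is imaginary, we also have $|w\pm1|=(M\pm1)|a|$. Therefore $\cosh s=M|a|$ and $\cos v=|a|$. Put
$$X=\cosh\delta s=\chi(M|a|),\qquad Y=\cos\delta v=\chi(|a|).$$
Then $(1-\alpha^2)\operatorname{Re}G=XY-1$, and
$$|G|=\frac{X-Y}{1-\alpha^2},\qquad 1+\operatorname{Re}G-\alpha|G|=\frac{(X+\alpha)(Y-\alpha)}{1-\alpha^2}. \tag{11}$$

Define $\omega$ by $\omega(\sinh s)=\sinh\delta s$. On $(0,\infty)$, $\omega(t)$ is increasing and $\omega(t)/t$ is decreasing, the latter because $s\coth s$ is increasing. The function $(\chi(u)-\alpha)/u$ is bounded and analytic in the closed right half-plane. Its real part at $u=it$ is $\sin\theta\,\omega(t)/t$. The Poisson formula therefore gives, for $x>0$,
$$\chi(x)-\alpha=\frac{2\sin\theta}\pi\int_0^\infty\frac{x^2}{x^2+t^2}\,\omega(t)\,\frac{dt}t. \tag{12}$$

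Substituting $xt$ for $t$ in (12) shows that $(\chi(x)-\alpha)/x$ is decreasing. Since $|a|\le1$, we obtain
$$Y-\alpha\ge|a|(1-\alpha),\qquad X+\alpha\ge|a|(\chi(M)-\alpha)+2\alpha\ge|a|(\chi(M)+\alpha).$$
With (11), this proves (a).

Equation (12) also gives
$$X-Y=\frac{2\sin\theta}\pi\int_0^\infty\frac{|a|^2}{|a|^2+t^2}\,\big(\omega(Mt)-\omega(t)\big)\,\frac{dt}t,$$
and $\omega(Mt)\ge\omega(t)$. On the circle, $|1-\nu z|^2$ is a positive multiple of $1-\frac{2\nu}{1+\nu^2}\operatorname{Re}z$. Hence a positive combination of $|1-\rho z|^2$ and $|1-\nu_0z|^2$ is a positive multiple of $|1-\nu z|^2$ for some $\nu\in(\nu_0,\rho)$. It follows that $|a|^2/(|a|^2+t^2)$ is a positive multiple of $m_\nu$. This proves (b). □

For a bounded sequence $(v_j)_{j\in\mathbb Z}$ in $\Re^n$ that vanishes for all large $j$, write
$$\hat v(z)=\sum_j\rho^{-j}v_jz^j .$$
The series converges absolutely on the unit circle. Part (b) of Lemma 2.2 lets us use a contraction inequality without assuming linearity.

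**Lemma 2.3.** *Let $\rho$ and $G$ be as in Lemma 2.2. Suppose two such sequences satisfy $\|v_i-v_j\|\le\alpha\|y_i-y_j\|$ for all $i,j$. Then*
$$\int|G|\,\|\hat v\|^2\le\alpha^2\int|G|\,\|\hat y\|^2.$$

*Proof.* By Lemma 2.2(b) and Tonelli's theorem, it suffices to prove the inequality with $m_\nu$ in place of $|G|$. The rational function
$$m_\nu(z)=\frac{(1-\rho z)(1-\rho/z)}{(1-\nu z)(1-\nu/z)}=\sum_{h\in\mathbb Z}c_hz^h,\qquad \nu<|z|<1/\nu,$$
has coefficients
$$c_h=-\frac{(\rho-\nu)(1-\rho\nu)}{1-\nu^2}\,\nu^{|h|-1}<0,\qquad h\ne0.$$
It vanishes at $\rho$, so the symmetric array $c_{i-j}\rho^{-i-j}$ has zero row sums. Therefore
$$\int m_\nu\|\hat v\|^2=\sum_{i,j}c_{i-j}\rho^{-i-j}\langle v_i,v_j\rangle=\frac12\sum_{i\ne j}|c_{i-j}|\,\rho^{-i-j}\|v_i-v_j\|^2 .$$
The rearrangement is valid because $\sum_h|c_h|\rho^{-h}$ and $\sum_j\rho^{-2j}\|v_j\|^2$ are finite. The same formula holds for $y$, and we compare the two sums term by term. □

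**Proof of Theorem 2.1.** Extend the subspaces by $S_j=S_0$ for $j<0$ and $S_j=\Re^n$ for $j>k$. Then $r_j=r_0$ for $j<0$, while $\bar x_j=x^*$ and $r_j=0$ for $j>k$. Condition (3) now holds for $0\le j\le k$. Let $M,U$ be as in Lemma 2.2; we choose their values at the end.

*Step 1: Two consequences of contraction.* Put $e_j=x^*-\bar x_j$ and $d_j=(1-\alpha^2)e_j-r_j$. Since $e_j-r_j=x^*-F(\bar x_j)$, the contraction property and (9) give
$$\|d_i-d_j\|\le\alpha\|r_i-r_j\|\qquad\text{for all }i,j.$$
For $j\le k$, the vector $e_j-e_k$ lies in $S_k$ and is orthogonal to $r_k$. Hence
$$|\langle r_j-r_k,r_k\rangle|=|\langle d_j-d_k,r_k\rangle|\le\alpha\|r_j-r_k\|\,\|r_k\|,\qquad j\le k. \tag{13}$$

For $h\ge0$ we have $\langle e_{j-h},r_j\rangle=\langle x^*,r_j\rangle$, so
$$\int z^h\langle\hat e,\hat r\rangle=\rho^h\sum_j\rho^{-2j}\langle x^*,r_j\rangle .$$
Since $G(\rho)=0$, it follows that $\int G\langle\hat e,\hat r\rangle=0$. Thus $\int G\|\hat r\|^2=-\int G\langle\hat d,\hat r\rangle$. The Cauchy–Schwarz inequality and Lemma 2.3 now give
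$$\left|\int G\,\|\hat r\|^2\right|\le\alpha\int|G|\,\|\hat r\|^2. \tag{14}$$
The proof of (5) uses contraction only through the bounds (13) and (14).

*Step 2: The angle condition.* By (14) and Lemma 2.2(a),
$$\Gamma\int|a|^2\|\hat r\|^2\le\int\|\hat r\|^2. \tag{15}$$
Write $a(z)=\sum_{h\ge0}a_hz^h$. The coefficient of $z^j$ in $\overline{a(z)}\,\hat r(z)$ is
$$\sum_{h\ge0}a_h\rho^{-j-h}r_{j+h}.$$
Its projection on $S_{j+1}$ is $a_0\rho^{-j}\Pi_{j+1}r_j$, because all later residuals are orthogonal to $S_{j+1}$. Put
$$\Sigma_+=\sum_{j=0}^k\rho^{-2j}\|r_j\|^2,\qquad \Sigma_-=\sum_{j<0}\rho^{-2j}\|r_j\|^2\le\frac{\|r_0\|^2}{1-\rho^2},\qquad \kappa=\Gamma a_0^2\cos^2\beta .$$
Parseval's identity, (3), and (15) give $\kappa\Sigma_+\le\Sigma_++\Sigma_-$.

By (13), for $j\le k$,
$$\|r_j\|^2\ge\|r_k\|^2-2\alpha\|r_j-r_k\|\,\|r_k\|+\|r_j-r_k\|^2\ge(1-\alpha^2)\|r_k\|^2 .$$
Consequently, if $\kappa>1$,
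$$\frac{(1-\alpha^2)\rho^{-2k}\|r_k\|^2}{1-\rho^2}\le\Sigma_++\Sigma_-\le\frac\kappa{\kappa-1}\cdot\frac{\|r_0\|^2}{1-\rho^2}. \tag{16}$$

*Step 3: The parameters.* Take
$$\eta=\zeta/10<1/2,\qquad M=\cosh(1+\ell/\delta),\qquad U=8M/\eta .$$
By (10) and Lemma 2.1,
$$\Gamma\cos^2\beta=\frac{\cosh(\ell+\delta)+\alpha}{\cosh\ell+\alpha}\ge1+\frac{\delta\sinh\ell+\frac12\delta^2\cosh\ell}{\cosh\ell+1}\ge1+\delta\tanh\frac\ell2+\frac{\delta^2}4\ge1+\eta .$$
Also $a_0^2\ge1-2M/U=1-\eta/4$. Hence $\kappa\ge1+\eta/2$, and
$$\frac\kappa{\kappa-1}\le\frac{25}\zeta\le\frac{25}{1-\alpha^2}.$$
Finally, $M\le e^{\ell/\delta}\cosh1\le1.55K$, so $\ln(1/\rho)\ge2/U\ge1/(62N)$. Substitution in (16) proves (5).

The bound (6) follows from $(1-\alpha)\|e_j\|\le\|r_j\|\le(1+\alpha)\|e_j\|$. □

For Theorem 2.2 we need two more lemmas. The first constructs the weight.

**Lemma 2.4.** *Let $\alpha\in[1/2,1)$ and $\beta\in(0,\pi/2)$. There exist $\rho\in(e^{-9/N},1)$ and functions $f,\tau$ on the unit circle, with $f(\bar z)=f(z)$ and $\tau(\bar z)=\overline{\tau(z)}$, such that*
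$$f>1\ \text{ and }\ |1-\tau|\le\alpha\ \text{ a.e.},\qquad \int f=\frac1{\cos^2\beta},$$
*and*
$$\int y\,\tau f=0\qquad\text{for every polynomial }y\text{ with }y(\rho)=0. \tag{17}$$

*Proof.* We build $\tau f$ from two pieces whose contributions to (17) cancel.

*The first piece.* Let $p=1/(1+\zeta)$. Since $1-\alpha\le\theta^2/2$ and $\alpha\ge1/2$,
$$\frac p{1-p}=\frac1\zeta<\frac1{\theta^2}\le\frac\alpha{1-\alpha},$$
so $p<\alpha$. Define
$$\tau_0(z)=1-\alpha\,\frac{p-\alpha z}{\alpha-pz}\cdot\frac{1-pz}{p-z},\qquad \Lambda=\frac{\alpha(1-p^2)}{\alpha-p^2}>1.$$
On the circle, $|1-\tau_0|=\alpha$. We have $\tau_0(0)=0$, and $p$ is the only pole of $\tau_0$ in the closed disk. The residue theorem gives, for every polynomial $y$,
$$\int y\,\tau_0=(1-\alpha)\Lambda\,y(p). \tag{18}$$

*The second piece.* Define $L_0>0$, $U$, and $\rho$ by
$$\Lambda\sinh^2\frac{\delta L_0}2=\sinh^2\frac\ell2,\qquad U=\frac{1+p}{1-p}\cosh L_0,\qquad \rho=\frac{U-1}{U+1}. \tag{19}$$
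On the real line, define a function $\tau_1$ and a positive measure $\mu$ by
$$\tau_1(s)=i\sin\theta\,\frac{\cosh\delta s+\alpha}{\sinh(\delta s+i\theta)},\qquad d\mu(s)=\frac{c\,ds}{(\cosh\delta s+\alpha)(\cosh^2L_0+\sinh^2s)},$$
where $c=(1-\alpha)\sinh(\delta L_0)\sinh(2L_0)/(2\pi\sin\theta)$. A direct calculation gives
$$\frac{1-\alpha^2}{\tau_1(s)}-1=-\alpha\,\frac{1+\alpha\cosh\delta s+i\sin\theta\sinh\delta s}{\cosh\delta s+\alpha}.$$
The last fraction has modulus one. By (9), with $e=1$ and $r=\tau_1$, we obtain $|1-\tau_1|=\alpha$.

Let $\psi$ be even and analytic near the strip $|\operatorname{Im}L|\le\pi/2$, with $\psi(0)=0$ and $\psi(L)=O(e^{\delta|\operatorname{Re}L|})$ in the strip. We claim that
$$\int_{-\infty}^\infty\psi(s+i\pi/2)\,\tau_1(s)\,d\mu(s)=-(1-\alpha)\psi(L_0). \tag{20}$$
Indeed, the function
$$\Psi(L)=\frac{\psi(L)}{\sinh(\delta L)\,(\cosh^2L_0-\cosh^2L)}$$
is odd and decays exponentially in the strip. Its only possible poles there are $\pm L_0$, each with residue $-\psi(L_0)/(\sinh\delta L_0\sinh2L_0)$. By oddness, the two boundary lines contribute equally to the contour integral. Hence
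$$\int_{-\infty}^\infty\Psi(s+i\pi/2)\,ds=\frac{2\pi i\,\psi(L_0)}{\sinh\delta L_0\,\sinh2L_0}.$$
The left side of (20) is $ic\sin\theta$ times this integral, which proves the claim.

We apply (20) twice. First take $\psi(L)=\cosh\delta L-1$. Then
$$\psi(s+i\pi/2)\,\tau_1(s)=i\sin\theta\,(\sinh\delta s+i\sin\theta).$$
Taking real parts in (20) shows that the mass of $\mu$ is $(\cosh\delta L_0-1)/(1+\alpha)$. By (19) and (10), this equals $\Lambda^{-1}\tan^2\beta$.

Next let $z(L)=(U-\cosh L)/(U+\cosh L)$. This maps the strip into the closed unit disk, with $z(0)=\rho$ and $z(L_0)=p$. The map $s\mapsto z(s+i\pi/2)$ is a diffeomorphism from the real line onto the circle minus $\{-1\}$. We use it to regard $\tau_1$ as a function on the circle, and we let $f_1>0$ be the density of the image of $\mu$. For a polynomial $y$ with $y(\rho)=0$, equation (20) with $\psi(L)=y(z(L))$ reads
$$\int y\,\tau_1f_1=-(1-\alpha)y(p). \tag{21}$$

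*Combining the pieces.* Set
$$f=1+\Lambda f_1,\qquad \tau=\frac{\tau_0+\Lambda f_1\tau_1}{f}.$$
Then $f>1$ and $\int f=1+\tan^2\beta$. At each point $\tau$ is a convex combination of $\tau_0$ and $\tau_1$, so $|1-\tau|\le\alpha$. Equations (18) and (21) give (17). The symmetries hold because $s\mapsto-s$ corresponds to $z\mapsto\bar z$.

It remains to estimate $\rho$. Since $p<\alpha$,
$$\ln\Lambda\le\Lambda-1=\frac{(1-\alpha)p^2}{\alpha-p^2}\le\frac{(1-\alpha)p}{1-p}\le\frac{\theta^2}{2\zeta}.$$
The derivative of $\ln\sinh x$ is at least $\coth(\ell/2)$ for $0<x\le\ell/2$. Thus (19) and Lemma 2.1 give
$$\ell-\delta L_0\le\tanh(\ell/2)\ln\Lambda\le\frac{\beta\theta^2}{2\zeta}\le\frac\theta2 .$$
Hence $e^{L_0}\ge e^{-\pi/4}K/2$. Since $U=(1+2/\zeta)\cosh L_0$, we have $U-1\ge e^{L_0}/\zeta$. Therefore
$$\ln\frac1\rho\le\frac2{U-1}\le\frac{4e^{\pi/4}}N<\frac9N .\qquad\square$$

The last lemma transfers linear examples to Markov chains.

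**Lemma 2.5.** *Let $C$ be a linear mapping on a finite-dimensional Euclidean space, with $\|C\|\le1$. There exist stochastic matrices $P_m$ with positive entries and invariant distributions $\xi_m$, and linear mappings $J_m$, such that for every $v$, as $m\to\infty$,*
$$\|J_mv\|_{\xi_m}\to\|v\|,\qquad \|P_mJ_mv-J_mCv\|_{\xi_m}\to0 .$$

*Proof.* By approximating $C$ with $(1-\epsilon)C$ and taking a diagonal sequence, we may assume $\|C\|<1$. In orthonormal coordinates, consider the chain
$$X_{t+1}=C'X_t+(I-C'C)^{1/2}Z_t,$$
where the $Z_t$ are independent standard Gaussian vectors. Its transition density is positive, and the standard Gaussian measure is invariant. Let $\mathcal P$ be its transition operator on $L^2$ of this measure, and put $(Jv)(x)=v'x$. Then $J$ is an isometry, $\|\mathcal P\|\le1$, and $\mathcal PJ=JC$.

Take successively finer finite partitions, with cells of positive measure, that generate the Borel sets. Let $\mathcal E_m$ be the corresponding conditional expectations. On functions that are constant on the cells, $P_m=\mathcal E_m\mathcal P$ is a stochastic matrix with positive entries. Its invariant distribution is given by the masses of the cells.

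Put $J_m=\mathcal E_mJ$. By martingale convergence, $J_mv\to Jv$ in $L^2$. Finally, $P_mJ_mv-J_mCv=\mathcal E_m\mathcal P(J_mv-Jv)\to0$. □

**Proof of Theorem 2.2.** Take $\rho,f,\tau$ from Lemma 2.4. For $d>k$, let $V_d$ be the space of real polynomials of degree less than $d$. Define an inner product and a linear mapping $W$ on $V_d$ by
$$\langle y,v\rangle=\int y\,\overline v\,f,\qquad \langle y,Wv\rangle=\int y\,\overline v\,\tau f .$$
Both expressions are real, by the symmetries of $f$ and $\tau$. Since $|1-\tau|\le\alpha$, we have $\|I-W\|\le\alpha$. Put
$$A=I-(1-\alpha^2)W^{-1}.$$
For any $e$ and $r=(I-A)e$, we have $(1-\alpha^2)e-r=(W-I)r$. Hence (9) gives $\|A\|\le\alpha$.

Consider the equation $x=Ax+b$, where $b$ is the constant polynomial $1$. Its solution is $x^*=Wb/(1-\alpha^2)$. Let
$$S_j=\operatorname{span}\{z^j,\dots,z^{d-1}\}^\perp .$$
These subspaces are nested, and $\dim S_j=j$. We claim that
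$$\bar x_j=\frac{W(1-\rho^jz^j)}{1-\alpha^2},\qquad r_j=\rho^jz^j .$$
For $j\le h<d$, equation (17) gives
$$\langle z^h,W(1-\rho^jz^j)\rangle=\int(z^h-\rho^jz^{h-j})\,\tau f=0.$$
So the proposed $\bar x_j$ lies in $S_j$. Its residual $b-(I-A)\bar x_j$ equals $\rho^jz^j\in S_j^\perp$, which proves the claim.

Now $\|r_j\|^2=\rho^{2j}/\cos^2\beta$. Also, $\|\Pi_{j+1}r_j\|$ is the distance from $r_j$ to the span of the higher monomials. Since $f>1$, Parseval's identity gives
$$\|\Pi_{j+1}r_j\|^2=\rho^{2j}\min_{(c_h)}\int\Big|z^j+\sum_{j<h<d}c_hz^h\Big|^2f>\rho^{2j}.$$
Thus (7) holds, with $\varphi_{j+1}$ a unit vector in $S_{j+1}\cap S_j^\perp$.

By (17), $\langle y,x^*\rangle=c_*y(\rho)$ for all $y\in V_d$, where $c_*=(1-\alpha^2)^{-1}\int\tau f>0$. Let
$$D_m=\max\{y(\rho):y\in V_m,\ \|y\|=1\}.$$
Since $S_j^\perp=z^jV_{d-j}$, we obtain
$$\|x^*-\Pi_jx^*\|=c_*\rho^jD_{d-j},\qquad \|x^*\|=c_*D_d .$$
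The sequence $D_m$ is positive and nondecreasing. It is bounded by $(1-\rho^2)^{-1/2}$, because $f>1$. Hence $D_{d-j}/D_d\to1$ as $d\to\infty$. Since $\rho>e^{-9/N}$, (8) holds for all large $d$. Fix such a $d$.

Finally, apply Lemma 2.5 with $C=A/\alpha$. For the chain $P_m$, use the subspaces $J_mS_j$ and the cost vector $(I-\alpha P_m)J_mx^*$, so that the solution is $J_mx^*$. The inner products among the vectors $J_mv$ and $P_mJ_mv$ converge to those among $v$ and $Cv$. The limiting Gram matrices and projected equations are nonsingular. Therefore $\|r_j\|$, $\|\Pi_{j+1}r_j\|$, and $\|x^*-\Pi_jx^*\|$ converge to their values above.

The finitely many strict inequalities thus persist for large $m$. Taking an orthonormal basis adapted to the subspaces $J_mS_j$ completes the proof. □

### 2.2. Dependence on the horizon

Let $k^*(\alpha,\beta)$ be the least $k$ such that $\|x^*-\bar x_k\|\le\frac12\|x^*-\bar x_0\|$ for every $n$, every contraction of modulus $\alpha$, and every nested sequence satisfying (3) for $j<k$.

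**Corollary 2.1.** *For $\alpha\in[1/2,1)$ and $\beta\in(0,\pi/2)$,*
$$N/13\le k^*(\alpha,\beta)\le\big\lceil62N\ln(10H^2)\big\rceil. \tag{22}$$
*For fixed $\beta$, as $H\to\infty$,*
$$\ln k^*\sim\pi\operatorname{artanh}(\sin\beta)\sqrt{H/2}.$$
*If $\beta$ depends on $H$, then $k^*$ is bounded by a polynomial in $H$ if and only if $\beta=O(\ln H/\sqrt H)$. All these statements remain true if the worst case is restricted to policy evaluation with discount factor $\alpha$ and invariant weights $\xi$.*

*Proof.* The two theorems give (22), since $9/\ln2<13$. Next, $\theta\sim\sqrt{2/H}$, and uniformly in $\beta$,
$$\ln N=\frac\pi\theta\operatorname{artanh}(\sin\beta)+O(\ln H).$$
The function $\operatorname{artanh}(\sin\beta)$ is at least $\beta$ and is asymptotic to $\beta$ at zero. □

**Remark 2.1.** If $\beta$ is at most a constant multiple of $\theta$, then $N$ is of order $H$ as $H\to\infty$. So the worst-case rate undergoes no abrupt change at the one-step threshold $\beta=\arccos\alpha$ of Parr et al. [17]. That threshold does identify, up to a factor $\ln H$, the accuracy needed for polynomial complexity.

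**Remark 2.2.** The example of Theorem 2.2 can be produced by ordinary selection rules. Let $\beta<\pi/4$, and extend $\varphi_1,\dots,\varphi_k$ to an orthonormal basis. By (7), $\varphi_{j+1}$ carries more than half of $\|r_j\|^2$. It is therefore the element chosen by the greedy rule of [16]. It is also the unique smallest set of basis elements that satisfies the bulk criterion (3).

## 3. Related results

We first remove the contraction assumption for linear equations. We then show that a different choice of regression targets avoids the exponential cost.

### 3.1. Noncontraction mappings

Let $F(x)=Ax+b$ with $A$ arbitrary, as in policy evaluation with exploration. When $I-\Pi A$ is invertible, Yu and Bertsekas [20, Theorem 2.2] bound the ratio $\|x^*-\bar x\|/\|x^*-\Pi x^*\|$ by
$$\mathscr B(A,\xi,S)=\big(1+\|(I-\Pi A)^{-1}\Pi A(I-\Pi)\|^2\big)^{1/2},$$
and they express this constant through matrices of size $\dim S$. The same constant, evaluated at the adjoint $A^*$ of $A$ with respect to $\langle\cdot,\cdot\rangle_\xi$, controls basis function generation.

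**Proposition 3.1.** *Let $\alpha\in(0,1)$, $\beta\in[0,\pi/2)$, and $S_0\subset\cdots\subset S_k$. Suppose that for $0\le j\le k$ the matrix $I-\Pi_jA$ is invertible and*
$$\mathscr B(A^*,\xi,S_j)\le(1-\alpha^2)^{-1/2}.$$
*If (3) holds for $0\le j<k$, then the residual bound (5) holds.*

*Proof.* Fix $S=S_j$, and let $L_S$ be the restriction of $\Pi(I-A)$ to $S$. The adjoint of $(I-\Pi A^*)^{-1}\Pi A^*(I-\Pi)$ is $(I-\Pi)AL_S^{-1}\Pi$. Hence
$$\mathscr B(A^*,\xi,S)=\max_{0\ne s\in S}\frac{\|(I-A)s\|}{\|\Pi(I-A)s\|}.$$
The assumption therefore says that
$$|\langle y,v\rangle|\le\alpha\|y\|\,\|v\|\qquad\text{for }y\in(I-A)S_j,\ v\in S_j^\perp. \tag{23}$$
Extend the subspaces and residuals as in the proof of Theorem 2.1. For $i\le j\le k$ we have $r_i-r_j\in(I-A)S_j$. So (23) gives the bound in (13).

For (14), let $B(z)=(\rho-z)/(1-\rho z)$. The function $G/B$ has no zeros in the closed disk and is positive at $0$. It therefore has an analytic square root $G_2$ with real coefficients. Put $G_1=BG_2$. Then $G=G_1G_2$, $G_1(\rho)=0$, and $|G_1|^2=|G_2|^2=|G|$ on the circle.

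Let $y_j$ and $v_j$ be the Fourier coefficients of $G_1\hat r$ and $\overline{G_2}\hat r$. Then $v_j\in S_j^\perp$, and $v_j=0$ for $j>k$. Write $G_1=\sum_{h\ge0}g_hz^h$. Since $G_1(\rho)=0$,
$$y_j=\rho^{-j}\sum_{h\ge0}g_h\rho^h(r_{j-h}-r_j)\in(I-A)S_j,\qquad j\le k.$$
By (23), the Cauchy–Schwarz inequality, and Parseval's identity,
$$\left|\int G\|\hat r\|^2\right|=\Big|\sum_j\langle y_j,v_j\rangle\Big|\le\alpha\sum_j\|y_j\|\,\|v_j\|\le\alpha\int|G|\,\|\hat r\|^2 .$$
Steps 2 and 3 of the proof of Theorem 2.1 now give (5). □

### 3.2. An alternative generation method

Assume now that the learner achieves the angle $\beta$ on every nonzero target submitted to it. We use error feedback, a known device in optimization with compressed updates (Stich et al. [18]; for TD methods, Mitra et al. [13]).

Start with $y_0=0$ and $S_0=\{0\}$, and let $\epsilon=\cos^2\beta/8$. At step $j$, set
$$x_j=\Pi_jy_j,\qquad y_{j+1}=y_j+\epsilon\big(F(x_j)-x_j\big),\qquad v_j=y_{j+1}-x_j. \tag{24}$$
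Submit $v_j$ to the learner, and add its answer to $S_j$. If $v_j=0$, add nothing. The target is a damped residual plus the part of the earlier targets that has not yet been fitted.

**Proposition 3.2.** *Let $F$ be a contraction of modulus $\alpha$, and let $\beta\in[0,\pi/2)$. With a learner as above, the scheme (24) satisfies*
$$\|x^*-\Pi_kx^*\|\le\|x^*-x_k\|\le\sqrt2\,\exp\!\Big(-\frac{(1-\alpha^2)\cos^2\beta}{32}\,k\Big)\|x^*\|.$$

*Proof.* Put $w_j=y_j-x_j$ and $\Phi_j=\|x^*-y_j\|^2+\|w_j\|^2$. For a fixed $j$, write $e=x^*-x_j$ and $r=F(x_j)-x_j$. Then $v_j=w_j+\epsilon r$. Also $w_{j+1}=(I-\Pi_{j+1})v_j$, so $\|w_{j+1}\|^2\le(1-8\epsilon)\|v_j\|^2$. Expanding the squares gives
$$\Phi_{j+1}-\Phi_j\le-2\epsilon\langle r,e\rangle+(2-8\epsilon)\|v_j\|^2-2\|w_j\|^2 .$$
By contraction, $2\langle r,e\rangle\ge\|r\|^2+(1-\alpha^2)\|e\|^2$. By convexity, $\|v_j\|^2\le\|w_j\|^2/(1-2\epsilon)+\epsilon\|r\|^2/2$. Therefore
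$$\Phi_{j+1}-\Phi_j\le-\epsilon(1-\alpha^2)\|e\|^2-4\epsilon\|w_j\|^2\le-\tfrac12\epsilon(1-\alpha^2)\Phi_j,$$
where we used $\Phi_j\le2\|e\|^2+3\|w_j\|^2$. The result follows from $\Phi_0=\|x^*\|^2$ and $\|x^*-x_k\|^2\le2\Phi_k$. □

By (2), the projected solution $\bar x_k$ obeys the same bound with an extra factor $(1-\alpha^2)^{-1/2}$. This and (22) give the two numbers quoted in §1.

The order $H/\cos^2\beta$ in Proposition 3.2 is optimal among methods whose targets are linear combinations of $b$, the current basis functions, and their images under $A$. The example uses the idea, familiar from lower bounds for compressed communication (Huang et al. [9]), of slowing progress along a chain of coordinates.

**Proposition 3.3.** *Let $\alpha\in[1/2,1)$, $\beta\in(0,\pi/2)$, and $k\ge1$. There exist a permutation matrix $P$, a vector $b$, and a step-dependent learner with angle $\beta$ such that the following holds for $A=\alpha P$ and uniform $\xi$. Every method that starts from $S_0=\{0\}$, and at step $j$ adds the learner's answer to a nonzero target in $\operatorname{span}\{b\}+S_j+AS_j$, satisfies*
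$$\|x^*-\Pi_kx^*\|\ge\tfrac13\,\alpha^{11k\cos^2\beta}\|x^*\|.$$

*Proof.* Denote the normalized coordinate vectors by $u_{i,h}$, where $0\le i\le k$, $0\le h<d$, and $d>k$. Let $Pu_{i,h}=u_{i,h+1}$, with $h+1$ taken modulo $d$, and let $b=u_{0,0}$. At step $j$, the learner answers a target $v$ with
$$\cos\beta\,\frac v{\|v\|}+\sin\beta\,u_{j+1,0}.$$
By induction, $S_j$ involves only coordinates with $i\le j$ and $h<j$, so this answer has angle $\beta$. Also by induction, $S_j$ and all permitted targets lie in the orthogonal sum
$$Q_j=\operatorname{span}\{u_{0,0},\dots,u_{j,0}\}\oplus PS_j .$$

Let $\Omega$ be the diagonal mapping that multiplies $u_{0,h}$ by $16^h$ and annihilates the other coordinates. Put $t_j=\operatorname{tr}(\Omega\Pi_j)$. Then $\operatorname{tr}(\Omega\Pi_{Q_j})=1+16t_j$.

A unit vector in $S_{j+1}\cap S_j^\perp$ is the sum of a multiple of $u_{j+1,0}$ and a vector in $Q_j\cap S_j^\perp$ of norm at most $\cos\beta$. Hence
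$$t_{j+1}-t_j\le\cos^2\beta\,\operatorname{tr}\big(\Omega(\Pi_{Q_j}-\Pi_j)\big)=\cos^2\beta\,(1+15t_j).$$
It follows that $15t_k\le e^{15k\cos^2\beta}$.

Let $m=\lceil11k\cos^2\beta\rceil$, and let $E$ be the projection on $\operatorname{span}\{u_{0,h}:h\ge m\}$. Then
$$\|E\Pi_k\|\le4^{-m}\sqrt{t_k}\le2^{-m}/\sqrt{15}\le\alpha^m/\sqrt{15}.$$
The solution $x^*$ is proportional to $\sum_h\alpha^hu_{0,h}$, so $\|Ex^*\|/\|x^*\|\to\alpha^m$ as $d\to\infty$. For large $d$, chosen independently of the method,
$$\|x^*-\Pi_kx^*\|\ge\|Ex^*\|-\|E\Pi_k\|\,\|x^*\|\ge\tfrac23\alpha^m\|x^*\|.$$
Since $\alpha\ge1/2$, this gives the result. □

## 4. Applications

In this section $P$ is an irreducible stochastic matrix and $\xi$ is its invariant distribution, so $\|P\|\le1$.

### 4.1. Multistep Bellman equations

Increasing $\lambda$ improves the standard bound on the bias of TD($\lambda$). We can now say how much it helps basis function generation. Let $\gamma\in(0,1)$ be the discount factor and let $\lambda\in[0,1)$. The multistep mapping $T^{(\lambda)}$ satisfies
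$$T^{(\lambda)}(x)-x=(I-\lambda\gamma P)^{-1}(g+\gamma Px-x).$$
Suppose that both the projected equations and the residuals in (3) are those of $T^{(\lambda)}$.

**Proposition 4.1.** *For this scheme, Theorem 2.1 holds with*
$$\alpha=\frac{\gamma(1-\lambda)}{1-\lambda\gamma^2}.$$
*If this $\alpha$ is at least $1/2$, Theorem 2.2 holds with $T^{(\lambda)}$ in place of $F$. For fixed $\beta\in(0,\pi/2)$ and $\gamma\to1$, the worst-case number of steps needed to halve the error is polynomial in $1/(1-\gamma)$ if and only if*
$$1-\lambda=O\Big((1-\gamma)\ln^2\frac1{1-\gamma}\Big).$$

*Proof.* Put $q=\lambda\gamma$ and $M_q(C)=(C-qI)(I-qC)^{-1}$. The identity
$$\|(I-qC)v\|^2-\|(C-qI)v\|^2=(1-q^2)\big(\|v\|^2-\|Cv\|^2\big)$$
shows that $M_q$ and its inverse $M_{-q}$ preserve the set of linear mappings of norm at most one.

The relaxed mapping
$$F(x)=x+\frac{1-q^2}{1-\lambda\gamma^2}\big(T^{(\lambda)}(x)-x\big)$$
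has the same projected solutions as $T^{(\lambda)}$, and its residuals differ by a constant factor. Its linear part is $\alpha M_q(P)$, so Theorem 2.1 applies.

For the lower bound, take $A$ from the proof of Theorem 2.2. Apply Lemma 2.5 with $C=M_{-q}(A/\alpha)$, and use the cost vector $(I-\gamma P_m)J_mx^*$. We have $\|P_m^hJ_m-J_mC^h\|\le h\|P_mJ_m-J_mC\|$. Expanding $M_q$ in its power series gives $\alpha M_q(P_m)J_m-J_mA\to0$. The limiting argument of that proof then applies without change.

Finally,
$$H=\frac{1-\lambda\gamma^2}{(1-\gamma)(1+\lambda\gamma)}$$
is within a factor of two of $1+\gamma(1-\lambda)/(1-\gamma)$. For fixed $\beta$, the number of steps is bounded when $H$ is bounded, and is $\exp(\Theta(\sqrt H))$ as $H\to\infty$. This gives the last assertion. □

With a learner of fixed accuracy, therefore, a polynomial guarantee requires the trace length $1/(1-\lambda\gamma)$ to equal the full horizon $1/(1-\gamma)$, up to a squared logarithm.

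### 4.2. Optimal stopping problems

For discounted optimal stopping with stopping cost vector $c$, the mapping
$$F(x)=g+\alpha P\min\{c,x\}$$
is a contraction of modulus $\alpha$ in $\|\cdot\|_\xi$; see [19]. Theorem 2.1 applies directly, however the stopping region changes from one subspace to the next.

For $\alpha\ge1/2$, the lower bound also holds in this class. In the example of Theorem 2.2, choose every component of $c$ larger than all components of $x^*,\bar x_0,\dots,\bar x_k$. These vectors then solve the corresponding nonlinear equations, with the same residuals. Hence Corollary 2.1 holds for optimal stopping as well.

## 5. Conclusion

For contractions of modulus at least $1/2$, we have determined the worst-case rate of residual-based basis function generation, up to absolute constants in the exponent. With a learner of fixed imperfect accuracy, the scheme can need a number of steps that is exponential in the square root of the horizon. The cause is the choice of target. When the learner is equally accurate on accumulated residuals, order $H/\cos^2\beta$ steps reduce the baseline error by a constant factor, and this order is optimal in the model of Proposition 3.3.

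Our lower bound uses large, specially constructed chains and basis functions of both signs. It is open whether a similar slowdown occurs for hard aggregation. The effect of simulation error on these rates also remains to be studied.

## References

[1] Bertsekas, D. P., D. A. Castañon. 1989. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Trans. Automatic Control* **34**(6) 589–598.

[2] Cohen, A., W. Dahmen, R. DeVore. 2001. Adaptive wavelet methods for elliptic operator equations: Convergence rates. *Math. Comp.* **70** 27–75.

[3] Dörfler, W. 1996. A convergent adaptive algorithm for Poisson's equation. *SIAM J. Numer. Anal.* **33**(3) 1106–1124.

[4] Feischl, M. 2022. Inf-sup stability implies quasi-orthogonality. *Math. Comp.* **91** 2059–2094.

[5] Feischl, M., D. Niederkofler. 2026. Quasi-orthogonality is a geometric property. arXiv:2611.25919.

[6] Gantumur, T. 2026. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265.

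[7] Geramifard, A., T. J. Walsh, N. Roy, J. P. How. 2013. Batch-iFDD for representation expansion in large MDPs. *Proc. 29th Conf. Uncertainty in Artificial Intelligence.* arXiv:1309.6831.

[8] Helson, H., G. Szegő. 1960. A problem in prediction theory. *Ann. Mat. Pura Appl.* **51** 107–138.

[9] Huang, X., Y. Chen, W. Yin, K. Yuan. 2022. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *Adv. Neural Inform. Processing Systems* **35**.

[10] Kanas, S., A. Wiśniowska. 1999. Conic regions and $k$-uniform convexity. *J. Comput. Appl. Math.* **105** 327–336.

[11] Keller, P. W., S. Mannor, D. Precup. 2006. Automatic basis function construction for approximate dynamic programming and reinforcement learning. *Proc. 23rd Internat. Conf. Machine Learning.*

[12] Lessard, L., B. Recht, A. Packard. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26**(1) 57–95.

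[13] Mitra, A., G. J. Pappas, H. Hassani. 2024. Temporal difference learning with compressed updates: Error-feedback meets reinforcement learning. *Trans. Machine Learning Res.*

[14] Mou, W., A. Pananjady, M. J. Wainwright. 2023. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.* **48**(4) 2308–2336.

[15] Nikolski, N. 2014. Sublinear dimension growth in the Kreiss matrix theorem. *St. Petersburg Math. J.* **25**(3) 361–396.

[16] Painter-Wakefield, C., R. Parr. 2012. Greedy algorithms for sparse reinforcement learning. *Proc. 29th Internat. Conf. Machine Learning.* arXiv:1206.6485.

[17] Parr, R., C. Painter-Wakefield, L. Li, M. Littman. 2007. Analyzing feature generation for value-function approximation. *Proc. 24th Internat. Conf. Machine Learning.*

[18] Stich, S. U., J.-B. Cordonnier, M. Jaggi. 2018. Sparsified SGD with memory. *Adv. Neural Inform. Processing Systems* **31**.

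[19] Tsitsiklis, J. N., B. Van Roy. 1999. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automatic Control* **44**(10) 1840–1851.

[20] Yu, H., D. P. Bertsekas. 2010. Error bounds for approximations from projected linear equations. *Math. Oper. Res.* **35**(2) 306–329.

[21] Zames, G., P. L. Falb. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6**(1) 89–108.
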